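\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
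\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\title{Super-polynomial Hardness of Learning\\ Two Margin Halfspaces with Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single $\gamma$-margin halfspace can be learned under $\eta$-Massart noise to error $\eta+\eps$ in polynomial time from $\tilde O(1/(\gamma^2\eps^2))$ samples. We show that polynomial-time learnability is lost when the target uses a second halfspace. Under the sparse Learning Parity with Noise assumption, no $\poly(d,1/\gamma,1/\eps)$-time algorithm attains error $\eta+\eps$ for intersections of two margin halfspaces, or for margin linear classifiers with three classes. This holds for every constant $\eta\in(0,1/2)$ and for improper learners. Unconditionally, we prove a Statistical Query lower bound of $(1/\gamma)^{\Omega(\sqrt{\log(1/\eps)})}$ for both problems when $\eps\ge\gamma$. Both are solvable in quasi-polynomial time. The hardness result yields a dichotomy: a fixed Boolean function of margin halfspaces is efficiently learnable with Massart noise if and only if it is a parity, up to sign.
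\end{abstract}

\section{Introduction}

This paper asks how far efficient learning with Massart noise~\cite{MN06} extends beyond a single halfspace, that is, beyond functions of the form $\x\mapsto\sign(\w\cdot\x)$. We define the noise model for any finite set of labels.

\begin{definition}[Learning with Massart Noise]\label{def:massart}
Let $\mathcal C$ be a class of functions from $\mathcal X$ to a finite set $\mathcal Y$, and let $\eta<1/2$. A distribution $D$ on $\mathcal X\times\mathcal Y$ is $\eta$-Massart for $f\in\mathcal C$ if $\pr[y\neq f(\x)\mid\x]\le\eta$ almost surely. The learner receives i.i.d.\ samples from $D$ and may output any efficiently computable hypothesis $h$. Its error is $\err_D(h)=\pr_{(\x,y)\sim D}[h(\x)\ne y]$.
\end{definition}

For one halfspace, this problem is well understood. There is strong evidence that the optimal error $\opt=\err_D(f)$ cannot be approached in polynomial time~\cite{DK22,NT22,DKMR22}, so the benchmark for efficient algorithms is $\eta+\eps$. It was first attained in~\cite{DGT19}, and by a proper learner in~\cite{CKMY20}. Diakonikolas and Zarifis~\cite{DZ24} and, independently, Chandrasekaran, Kontonis, Stavropoulos and Tian~\cite{CKST24} showed that a reweighted stochastic gradient method attains it for $\gamma$-margin halfspaces with $\tilde O(1/(\gamma^2\eps^2))$ samples. This matches the guarantee known for Random Classification Noise (RCN), where the noise rate is the same at every point.

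We consider the two simplest classes whose decision regions involve more than one hyperplane.

\begin{definition}[Two Halfspaces and Three Classes]\label{def:classes}
Let $\x$ be distributed on the unit sphere $\Sph^{d-1}$. All weight vectors below have norm at most $1$.
\begin{enumerate}[label=(\roman*),nosep]
\item An \emph{intersection of two $\gamma$-margin halfspaces} equals $1$ if $\w_1\cdot\x>0$ and $\w_2\cdot\x>0$, and $-1$ otherwise, where $|\w_1\cdot\x|,|\w_2\cdot\x|\ge\gamma$ almost surely.
\item A \emph{three-class $\gamma$-margin linear classifier} is a function $f(\x)=\argmax_{j\in[3]}\w_j\cdot\x$, where the largest score exceeds the other two by at least $\gamma$ almost surely.
\end{enumerate}
\end{definition}

Three-class classifiers are efficiently learnable without noise, by the multiclass Perceptron. They remain so under RCN with a known noise matrix and rate at most $\eta$ (Appendix~\ref{app:upper}). For intersections of two halfspaces, polynomial-time learnability is a long-standing open problem even without noise. The known super-polynomial lower bounds restrict the learner~\cite{BR92,KhS11,DMRT25b}, let the number of halfspaces grow~\cite{KS09,DV21,Tie24}, or concern guarantees that are already hard for one halfspace. Polynomially many samples suffice for both classes, so the question is computational:
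\begin{center}
\emph{Can error $\eta+\eps$ be attained in polynomial time under Massart noise\\ for two halfspaces, or for three classes?}
\end{center}
\emph{We give a negative answer for both classes}, under a standard average-case assumption, and unconditionally for Statistical Query algorithms.

\subsection{Our Results and Techniques}

The assumption is the hardness of sparse Learning Parity with Noise (LPN), also called noisy $k$-XOR; see~\cite{Fei02,Ale03,ABW10,DIJL23}. A \emph{$(k,\rho)$-equation} for a secret $\bs\in\{\pm1\}^n$ consists of $k$ uniformly random distinct indices $i_1,\dots,i_k$ and the bit $s_{i_1}\cdots s_{i_k}$, flipped independently with probability $\rho$. In a \emph{null equation}, the bit is uniform and independent of the indices. Known polynomial-time distinguishers need about $n^{k/2}$ equations. We only assume that this exponent is unbounded.

\begin{assumption}[Sparse LPN]\label{ass:lpn}
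For every $a>0$ there is an odd $k\ge3$ such that the following holds for every constant $\rho\in(0,1/2)$. No $\poly(n)$-time algorithm distinguishes $n^a$ $(k,\rho)$-equations for a uniformly random secret from $n^a$ null equations with advantage $1/2$ for all large $n$.
\end{assumption}

\begin{theorem}[Main Result]\label{thm:main}
Suppose that Assumption~\ref{ass:lpn} holds. For every $\eta\in(0,1/2)$ and every $C>0$ there is a constant $\eps>0$ with the following property. For either class in Definition~\ref{def:classes}, no algorithm that draws $O((d/\gamma)^C)$ samples and runs in time $\poly(d,1/\gamma)$ attains error $\eta+\eps$ with probability $2/3$ on all $\eta$-Massart distributions. In particular, neither class can be learned to error $\eta+\eps$ in time $\poly(d,1/\gamma,1/\eps)$.
\end{theorem}

The hidden constant and the degree of the running time in Theorem~\ref{thm:main} may depend on $\eps$. Thus the sample complexity of efficient learning, which is $\tilde O(1/(\gamma^2\eps^2))$ for two classes, admits no bound of the form $g(\eps)\,\poly(d,1/\gamma)$ for three. To our knowledge, this is the first super-polynomial lower bound against general learners for two halfspaces, in a model where one halfspace is learnable in polynomial time.

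Our second result is unconditional and quantitative. A Statistical Query (SQ) algorithm~\cite{Kea98} accesses $D$ only by submitting functions $\Psi:\mathcal X\times\mathcal Y\to[-1,1]$. For each one, it receives $\E_D[\Psi]$ up to an additive tolerance.

\begin{theorem}[SQ Lower Bound]\label{thm:sq}
For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds for $0<\gamma\le\eps\le c$ and $d=2\lfloor1/\gamma\rfloor+1$. For either class in Definition~\ref{def:classes}, an SQ algorithm that attains error $\eta+\eps$ with probability $2/3$ on all $\eta$-Massart distributions must make at least $2^{c/\sqrt\gamma}$ queries, or a query of tolerance at most $\gamma^{c\sqrt{\log(1/\eps)}}$.
\end{theorem}

For $\eps=\gamma$, this lower bound is $\exp(\Omega(\log^{3/2}(1/\gamma)))$. Known techniques give upper bounds of $\exp(O(\log^2(1/\gamma)))$ for two halfspaces and $\exp(O(\log^3(1/\gamma)))$ for three classes (Appendix~\ref{app:upper}). A quasi-polynomial lower bound is therefore the most one can prove.

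Theorem~\ref{thm:main} also settles every other fixed combination of halfspaces.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Fix $\eta\in(0,1/2)$ and $F:\{\pm1\}^r\to\{\pm1\}$, and suppose that Assumption~\ref{ass:lpn} holds. The functions $F(h_1,\dots,h_r)$, where the $h_i$ are $\gamma$-margin halfspaces, can be learned under $\eta$-Massart noise to error $\eta+\eps$ in time $\poly(d,1/\gamma,1/\eps)$ if and only if $F(b)=\pm\prod_{i\in S}b_i$ for some $S\subseteq[r]$.
\end{corollary}

\paragraph{Brief Overview of Techniques}
Call the inside of the intersection class $1$, and consider the signed measure
\[\psi=\big(\pr[y\ne1\mid\x]-\eta\big)\,D_\x\;.\]
The Massart condition makes $\psi$ nonpositive on class $1$ and nonnegative elsewhere. If class $1$ is a halfspace $\w^*\cdot\x>0$, then $(\w^*\cdot\x)\,\psi\le0$ pointwise, and this survives any nonnegative reweighting of the examples. Inequalities of this kind drive the known algorithms, including the reweighting in~\cite{DZ24}.

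At a corner, no nonzero polynomial can play the role of $\w^*\cdot\x$. This observation goes back to Minsky and Papert~\cite{MP69}. By duality, a measure with the sign pattern of $\psi$ can have \emph{any} prescribed low-degree moments. We prescribe those of a small positive multiple of a fixed reference distribution. To low-degree tests, the labels then look independent of $\x$, and they differ from $1$ at a rate slightly above $\eta$. A learner that sees no more than this cannot reach $\eta+\eps$. With a Gaussian reference distribution, this gives Theorem~\ref{thm:sq}.

A reduction from sparse LPN faces two more obstacles, because it does not know the secret. All it can do is impose parity checks on disjoint sets of hidden bits. First, such checks spread their mass over many points, whereas $\psi$ must be controlled point by point near the corner. We therefore use two nearly parallel halfspaces, so that flipping one additional bit moves any relevant point near the corner into class $1$. Second, the mass that spills into class $1$ must be cancelled exactly, by checks that never produce a point outside class $1$. Generating functions turn this into a question about a polynomial ideal, which we answer using checks of two coprime lengths.

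\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. For nonnegative integer vectors, $|t|$ is the sum of the coordinates of $t$, and $t'\ge t$ is meant coordinatewise. Let $\cP_\ell(\R^r)$ be the space of real polynomials in $r$ variables of total degree \emph{less than} $\ell$, and let $\|p\|$ be the largest absolute value of a coefficient of $p$. Throughout, $\lambda=\eta/(1-\eta)$. The Massart condition says that, at each point, the wrong labels together have at most $\lambda$ times the mass of the right label.

Both of our constructions produce three-class instances with $\w_1=\mathbf 0$ and $|\w_2\cdot\x|,|\w_3\cdot\x|\ge\gamma$. Class $1$ is then an intersection of two $\gamma$-margin halfspaces, and merging labels $2$ and $3$ does not increase the noise. Both constructions also have $\pr[y=1]\ge1/2$. If $y$ is independent of $\x$, this implies that every hypothesis has error at least $\pr[y\ne1]$, with or without the merging. Each proof therefore covers both classes.

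\section{A Structural Lemma for Corners}

For $u\in\R^2$, let $\chi(u)=1$ if $u_1,u_2>0$, and $\chi(u)=-1$ otherwise. Define the grid
\[\Gamma_\ell=\big\{(\pm32^a,\pm32^b):a,b\in[4\ell]\big\}\;.\]
Part (i) below is a quantitative form of the known threshold-degree lower bound for the conjunction of two halfspaces~\cite{MP69,OS10,She13}. We give a direct proof, since we need the size of the violation.

\begin{lemma}[Corner Lemma]\label{lem:corner}
Let $\ell\ge1$.
\begin{enumerate}[label=(\roman*),nosep]
\item For every nonzero $p\in\cP_\ell(\R^2)$ there is $u\in\Gamma_\ell$ with $\chi(u)p(u)\le-\|p\|/2$.
\item Let $\Lambda$ be a linear functional on $\cP_\ell(\R^2)$ with $|\Lambda(p)|\le L\|p\|$. There are weights $\beta_u\ge0$ with $\sum_u\beta_u\le2L$ such that $\Lambda(p)=-\sum_{u\in\Gamma_\ell}\beta_u\chi(u)p(u)$ for all $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
We find a scale at which one monomial dominates $p$. Write $p=\sum c_{ij}u_1^iu_2^j$, and for real $a,b$ set
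\[\Phi(a,b)=\max_{c_{ij}\ne0}\big(\log_{32}|c_{ij}|+ai+bj\big)\;.\]
For fixed $b$, the function $\Phi(\cdot,b)$ is convex and piecewise linear with slopes in $\{0,\dots,\ell-1\}$. It has at most $\ell-1$ breakpoints, and each of them lies in $(a-1,a+1)$ for at most two integers $a$. The same holds with the variables exchanged. Since $4(\ell-1)\cdot4\ell<(4\ell)^2$, there is $(a,b)\in[4\ell]^2$ such that $\Phi(\cdot,b)$ is affine on $[a-1,a+1]$ and $\Phi(a,\cdot)$ is affine on $[b-1,b+1]$.

Let $(i^*,j^*)$ attain the maximum at $(a,b)$. Then $\Phi(a\pm1,b)=\Phi(a,b)\pm i^*$ and $\Phi(a,b\pm1)=\Phi(a,b)\pm j^*$. Comparing any other term with these four values gives
\[|c_{ij}|\,32^{ai+bj}\le32^{\Phi(a,b)}\cdot32^{-\max(|i-i^*|,|j-j^*|)}\;.\]
At most $8e$ pairs $(i,j)$ are at $\ell_\infty$-distance $e$ from $(i^*,j^*)$, and $\sum_{e\ge1}8e\,32^{-e}<1/2$. Hence, at each of the four points $(\pm32^a,\pm32^b)$, the polynomial $p$ has the sign of the monomial $c_{i^*j^*}u_1^{i^*}u_2^{j^*}$, and $|p|\ge32^{\Phi(a,b)}/2\ge\|p\|/2$. The four signs of a monomial have product $+1$, whereas the four values of $\chi$ have product $-1$. They disagree at one of the points, which proves (i).

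The functionals of the form in (ii) make up a compact convex set. By (i), the maximum of their values at any $p$ is at least $L\|p\|\ge\Lambda(p)$. So no $p$ separates $\Lambda$ from this set, which proves (ii).
\end{proof}

\section{Our Reduction and its Analysis: Proof of Theorem~\ref{thm:main}}

Fix an odd $k\ge3$ and let $\ell=2k^2$. Let $m$ be a sufficiently large constant depending on $k$. We first build a labeled distribution on a finite set, with no dependence on $n$. We then hide it in high dimension using the LPN secret.

\subsection{Parity Patterns}

Consider $3m$ \emph{slots}, divided into three groups of size $m$. An assignment $z\in\{\pm1\}^{3m}$ has a \emph{count vector} $t\in\Omega=\{0,\dots,m\}^3$, where $t_g$ is the number of $-1$'s in group $g$.

A \emph{check} is a set $S$ of at least $\ell$ slots together with a constraint $\prod_{j\in S}z_j=b$. It is \emph{odd} if $b=-1$. A \emph{pattern} is a family of checks on disjoint sets. Its \emph{pattern measure} is the law of $t$ when $z$ is uniform subject to the checks. The empty pattern gives a product of binomial distributions, which we denote by $U$.

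To a signed measure $\mu$ on $\Omega$ we associate the polynomial
\[F_\mu(\sigma_1,\sigma_2,\sigma_3)=\sum_{t\in\Omega}\mu(t)\prod_{g=1}^3(1-\sigma_g)^{t_g}(1+\sigma_g)^{m-t_g}\;.\]
The products in this sum form a basis of the polynomials of degree at most $m$ in each variable, so $F_\mu$ determines $\mu$. By the binomial expansion, the coefficient of $\sigma^\alpha$ in $F_\mu$ is the $\mu$-integral of a polynomial in $t$ of degree at most $|\alpha|$. In particular, $F_\mu(0)=\mu(\Omega)$.

Let $g(j)$ be the group of slot $j$, and let $\alpha(S)$ list the number of slots of $S$ in each group. A pattern measure satisfies
\begin{equation}\label{eq:pattern}
F_\mu=\E_z\Big[\prod_j\big(1+z_j\sigma_{g(j)}\big)\Big]=\prod_{\text{checks }(S,b)}\big(1+b\,\sigma^{\alpha(S)}\big)\;.
\end{equation}
Let $\mathcal N$ be the ideal spanned by the monomials of total degree at least $\ell$. We call $\mu$ \emph{balanced} if $F_\mu-F_\mu(0)\in\mathcal N$. Balanced measures form a linear space. By~\eqref{eq:pattern}, it contains all pattern measures. It also contains every signed measure that agrees with $U$ on $\cP_\ell(\R^3)$, because $F_U=1$.

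\subsection{The Hidden Classifier}

Set $Q=32^{4\ell}+1$, $J=2Q(\ell+1)$ and $M=J+\ell+1$, and assume that $m\ge(\ell+1)M$. Define the integer-valued affine functions
\[u_i(t)=Q\,(|t|-J-\ell)+t_i\;,\qquad i=1,2\;.\]
Let $f(t)\in[3]$ be the index of the largest of the scores
\begin{equation}\label{eq:scores}
0\;,\qquad\tfrac13-u_1(t)\;,\qquad\tfrac23-u_2(t)\;.
\end{equation}
Any two scores differ by at least $1/3$. Class $1$ is the set $R=\{t:u_1(t)\ge1,\ u_2(t)\ge1\}$. The points near its corner that we use are
\[G=\big\{t\in\Omega:\ J\le|t|<J+\ell,\ \ (u_1(t),u_2(t))\in\Gamma_\ell\big\}\;.\]

\begin{claim}\label{clm:geometry}
The sets $R$ and $G$ have the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item $R$ is upward closed and contains every $t$ with $|t|\ge M$.
\item If $t\in G$, $t'\ge t$ and $t'\ne t$, then $t'\in R$.
\item Every linear functional on $\cP_\ell(\R^3)$ is integration against a signed measure on $G$ that is nonpositive on $G\cap R$ and nonnegative on $G\setminus R$.
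\end{enumerate}
\end{claim}

\begin{proof}
Increasing a coordinate of $t$ by one increases both $u_1$ and $u_2$ by at least $Q$. Also, $u_i(t)\ge Q$ if $|t|\ge M$, and $u_i(t)\ge1-Q$ if $t\in G$. This gives (a) and (b).

The functionals represented as in (c) form a finitely generated cone. If it is not the whole dual space, there is a nonzero $p\in\cP_\ell(\R^3)$ with $\chi(u(t))\,p(t)\ge0$ on $G$. Express $p$ in the affine coordinates $(u_1,u_2,|t|)$. For an integer $J\le j<J+\ell$ and $u\in\Gamma_\ell$, the point with coordinates $(u,j)$ has
\[0<t_i=u_i+Q(J+\ell-j)<Q(\ell+1)\quad(i=1,2)\;,\qquad t_3=j-t_1-t_2>0\;,\]
so it belongs to $G$. By Lemma~\ref{lem:corner}(i), $p$ vanishes identically on the plane $|t|=j$. A polynomial of degree less than $\ell$ that vanishes on $\ell$ parallel planes is zero, a contradiction.
\end{proof}

The next lemma lets us cancel unwanted mass inside $R$ without affecting its complement.

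\begin{lemma}[Cancellation Lemma]\label{lem:cancel}
If $m$ is sufficiently large in terms of $\ell$, then every balanced signed measure supported on $R$ is a linear combination of pattern measures supported on $R$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the span of the polynomials of pattern measures supported on $R$. Let $R_0=\{t\in R:|t|\le M\}$, and let $\mathcal I$ be the ideal generated by the polynomials $\prod_g(1-\sigma_g)^{t_g}$ with $t\in R_0$. Neither $R_0$ nor $\mathcal I$ depends on $m$. By Claim~\ref{clm:geometry}(a), every point of $R$ dominates a point of $R_0$. Hence $F_\mu\in\mathcal I$ whenever $\mu$ is supported on $R$.

Call a polynomial a \emph{guard} if it has the form
\[A=\prod_{g=1}^3\big(1-\sigma_g^{\ell_g}\big)^{t_g}\;,\qquad t\in R_0\;,\quad\ell_g\in\{\ell,\ell+1\}\;.\]
Every guard lies in $\mathcal I$. The greatest common divisor of $(1-\sigma_g^\ell)^{t_g}$ and $(1-\sigma_g^{\ell+1})^{t_g}$ is $(1-\sigma_g)^{t_g}$. Multiplying the three resulting B\'ezout identities shows that the guards generate $\mathcal I$.

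By~\eqref{eq:pattern}, the guard $A$ is the polynomial of a pattern with $t_g$ odd checks of size $\ell_g$ inside group $g$. Each odd check forces a $-1$, so this pattern is supported on $\{t':t'\ge t\}\subseteq R$. The support stays in $R$ if we add a check on unused slots, which changes the polynomial to $A(1+\sigma^\alpha)$. Therefore $A\in\mathcal L$, and
\begin{equation}\label{eq:guard}
A\sigma^\alpha\in\mathcal L\quad\text{whenever $|\alpha|\ge\ell$ and $A\sigma^\alpha$ has degree at most $m$ in each variable.}
\end{equation}

Now let $\mu$ be balanced and supported on $R$, and fix a guard $A_0$. Since $1-A_0\in\mathcal N$, the polynomial $F=F_\mu-F_\mu(0)A_0$ lies in $\mathcal I\cap\mathcal N$. It suffices to show that $F\in\mathcal L$.

Divide $F$ with remainder by the univariate polynomial $\sigma_g^\ell(1-\sigma_g^\ell)^M$, for $g=1,2,3$ in turn. This never increases the degree in any variable. Because $(1-\sigma_g^\ell)^M$ is a guard, each subtracted term is a scalar multiple of a polynomial as in~\eqref{eq:guard}, so it lies in $\mathcal L\cap\mathcal I\cap\mathcal N$. The remainder $F'$ lies in $\mathcal I\cap\mathcal N$ and has degree less than $\ell(M+1)$ in each variable.

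Such remainders form a finite-dimensional space that does not depend on $m$. Expressing a basis of this space in terms of the guards, we can write $F'=\sum_AA\,H_A$ with the degrees of all $H_A$ bounded in terms of $\ell$ alone. Then
\[F'=A_0F'+\sum_AA\,(1-A_0)H_A\;.\]
Each summand is a guard times an element of $\mathcal N$, and its degree is bounded in terms of $\ell$. For large $m$, \eqref{eq:guard} gives $F'\in\mathcal L$.
\end{proof}

\subsection{The Labeled Distribution}

\begin{proposition}\label{prop:finite}
There are $\eps>0$ and a distribution of $(t,y)$ on $\Omega\times[3]$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item conditioned on each value of $y$, the law of $t$ is a mixture of pattern measures;
\item $\pr[t,\ y\ne f(t)]<\lambda\pr[t,\ y=f(t)]$ for every $t\in\Omega$;
\item $\eta+2\eps<\pr[y\ne1]<1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
We construct unnormalized measures $\mu_1,\mu_2,\mu_3$, one for each label.

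\emph{Step 1: labels outside $R$.} For $t\notin R$, let $B_t$ be the pattern measure with $t_g$ odd checks of size $\ell$ inside group $g$. These checks fit because $|t|<M$. The measure $B_t$ is supported on $\{t':t'\ge t\}$, and $B_t(t)>0$. In order of increasing $|t|$, choose $a_t>0$ so large that
\[\lambda\,a_tB_t(t)>\sum_{t'\le t,\ t'\ne t}a_{t'}B_{t'}(t)\;.\]
For $y\in\{2,3\}$, put $\nu_y=\sum_{t:f(t)=y}a_tB_t$. At every $t\notin R$, the measures $\nu_2,\nu_3$ satisfy the strict inequality in (ii).

\emph{Step 2: matching moments.} Let $\psi_0$ equal $\nu_2+\nu_3$ outside $R$, and let it assign mass $-1$ to each point of $R$. By Claim~\ref{clm:geometry}(c), there is a signed measure $\beta$ on $G$, nonpositive on $R$ and nonnegative outside $R$, such that $\psi=\psi_0+\beta$ agrees with $U$ on $\cP_\ell(\R^3)$. Thus $\psi$ is balanced, $\psi(\Omega)=1$, and $\psi\le-1$ at every point of $R$.

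For each $t\in G\setminus R$, add $\beta(t)B_t/B_t(t)$ to $\nu_{f(t)}$. By Claim~\ref{clm:geometry}(b), the only effect outside $R$ is to add mass $\beta(t)$ to the correct label at $t$. The inequalities of Step 1 still hold, and now $\nu_2+\nu_3=\psi$ outside $R$.

\emph{Step 3: labels inside $R$.} The signed measure $\nu_2+\nu_3-\psi$ is balanced and supported on $R$. By Lemma~\ref{lem:cancel}, it equals $\kappa_+-\kappa_-$, where $\kappa_\pm$ are nonnegative combinations of pattern measures supported on $R$. Define
\[\mu_1=\kappa_+/\lambda\;,\qquad\mu_2=\nu_2+\kappa_-\;,\qquad\mu_3=\nu_3\;.\]
These measures satisfy
\begin{equation}\label{eq:excess}
\mu_2+\mu_3-\lambda\mu_1=\psi\;.
\end{equation}
Let $Z$ be their total mass, and set $\pr[t,y]=\mu_y(t)/Z$. Property (i) holds by construction. Property (ii) holds on $R$ by~\eqref{eq:excess}, and it holds outside $R$ because $\kappa_\pm$ vanish there. Summing~\eqref{eq:excess} over $\Omega$ gives $\pr[y\ne1]-\lambda\pr[y=1]=1/Z$, that is,
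\[\pr[y\ne1]=\eta+(1-\eta)/Z\;.\]
We can make $Z$ arbitrarily large by adding the same multiple of a pattern measure supported on $R$ to both $\kappa_+$ and $\kappa_-$. For large $Z$, (iii) holds with $\eps=(1-\eta)/(3Z)$.
\end{proof}

The inequalities in Proposition~\ref{prop:finite} are strict and finite in number. We may therefore assume that the probabilities of the labels and the patterns are dyadic rationals.

\subsection{Hiding the Classifier}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $C$, let $a=\lceil3C/2\rceil+2$, and take $k$ from Assumption~\ref{ass:lpn}. Take $m$, $\eps$ and the distribution in Proposition~\ref{prop:finite} for this $k$. The constant $\rho>0$ is chosen below. Implicit constants may depend on all of these, but not on $n$.

\emph{Equations of other lengths.} Draw an equation, and then draw further equations until one has the same first index. This takes $n$ further draws in expectation. Multiplying the two bits and deleting the common first index gives an equation of length $2k-2$. Since $k$ is odd, $k$ and $2k-2$ are coprime, so every integer $j\ge\ell=2k^2$ is a nonnegative integer combination of them. By concatenating equations and multiplying their bits, we obtain an equation of any length $j\in[\ell,3m]$.

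\emph{Generating an example.} Draw a label $y$ and a pattern as in Proposition~\ref{prop:finite}(i), and proceed as follows.
\begin{enumerate}
\item For each check $(S,b)$, produce a fresh equation of length $|S|$, with bit $b'$, and assign its indices to the slots of $S$. Give each remaining slot a uniformly random index. Repeat this step until the $3m$ indices $i_j$ are distinct.
\item Choose signs $\xi\in\{\pm1\}^{3m}$ uniformly, subject to $\prod_{j\in S}\xi_j=b\,b'$ for each check.
\item Let $\x_g=\sum_{j:g(j)=g}\xi_j\mathbf e_{i_j}\in\R^n$. Output $\x=(\x_1,\x_2,\x_3,1)/\sqrt{3m+1}$ with the label $y$.
\end{enumerate}
The vector $\x$ lies on the unit sphere in dimension $d=3n+1$. Each attempt at Step 1 succeeds with probability $1-O(1/n)$, so an example uses $O(n)$ equations in expectation. The law of the indices is invariant under permutations of $[n]$. Hence the accepted indices form a uniformly random tuple of distinct elements, independent of the label, the pattern and the noise.

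\emph{Null equations.} The bits $b'$ are uniform and independent, so $\xi$ is uniform whatever the pattern. Thus $\x$ is independent of $y$, and every hypothesis has error at least $\pr[y\ne1]>\eta+2\eps$.

\emph{Equations for a secret $\bs$.} Let $z_j=\xi_js_{i_j}$, and let $t$ be the count vector of $z$. At most $3m$ original equations enter the example. If none of their bits was flipped, then $z$ is uniform subject to the checks of the pattern. So the law of $(t,y)$ is within total variation distance $3m\rho$ of the law in Proposition~\ref{prop:finite}. Choose $\rho$ so small that the strict inequalities (ii) continue to hold.

The pair $(z,y)$ is independent of the indices, and $\x_g=\sum_{j:g(j)=g}z_js_{i_j}\mathbf e_{i_j}$. Since the indices are exchangeable, the law of $\x$ given $(z,y)$ depends only on $t$. Moreover, $t_g=(m-\bs\cdot\x_g)/2$ is determined by $\x$. It follows that $\pr[y\mid\x]=\pr[y\mid t]$, so the examples are $\eta$-Massart for $f(t)$. The scores~\eqref{eq:scores} are linear functions of $\x$ with weight vectors of norm $O(\sqrt n)$, and any two differ by at least $1/3$. After a common rescaling, we have margin $\gamma=\Theta(1/\sqrt n)$.

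\emph{The distinguisher.} Run the supposed learner on these examples, enforcing its time and sample bounds. Estimate the error of its hypothesis on $O(1/\eps^2)$ fresh examples, and accept if the estimate is at most $\eta+3\eps/2$. The expected number of equations used is $O(n^{3C/2+1})$, so $n^a$ equations suffice with probability $1-o(1)$. By Hoeffding's inequality, we accept with probability at least $0.6$ when there is a secret, and at most $0.05$ on null equations. This contradicts Assumption~\ref{ass:lpn}.
\end{proof}

\section{The SQ Lower Bound: Proof of Theorem~\ref{thm:sq}}

An SQ lower bound does not require a reduction to generate the examples. We can therefore match moments directly, which gives a much better dependence on $\eps$. In Lemma~\ref{lem:plane} and its proof, expectations and densities refer to the standard Gaussian on $\R^2$. We write $H\equiv H'$ if $\E[Hp]=\E[H'p]$ for all $p\in\cP_\ell(\R^2)$.

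\begin{lemma}\label{lem:plane}
Let $\ell\ge2$ and $\kappa=32^{-4\ell}$. There are $3\le r=O(\ell)$, a number $\delta\ge(1-2\eta)e^{-O(\ell^2)}$, and a distribution of $(t,y)$ on $\R^2\times[3]$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item conditioned on $y$, the point $t$ has a density $\varphi_y$ with $0\le\varphi_y\le4$ and $\varphi_y\equiv1$;
\item the distribution is $\eta$-Massart for the classifier with scores $0$, $-(t_1+r)$ and $-2(t_2+r)$;
\item almost surely, the largest score leads by at least $\kappa$, and $|t_1+r|,|t_2+r|\ge\kappa$;
\item $\eta+\eta\delta/4\le\pr[y\ne1]\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A correction operator.} Let $L_\alpha$, for $|\alpha|<\ell$, be the products of Legendre polynomials that are orthonormal for Lebesgue measure on $[-1,1]^2$. Let $\phi$ be the Lebesgue density of the Gaussian. For a square-integrable function $H$, define
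\[\mathcal TH=\frac{\one_{[-1,1]^2}}{\phi}\sum_{|\alpha|<\ell}\E[HL_\alpha]\,L_\alpha\;.\]
Then $\mathcal TH\equiv H$. The coefficients of $L_\alpha$ are $e^{O(\ell)}$, so Cauchy--Schwarz gives $\|\mathcal TH\|_\infty\le\ell^{O(\ell)}\E[H^2]^{1/2}$.

Let $r$ be a sufficiently large constant times $\ell$, and let $K=[-r+2,r-2]^2$. The Gaussian mass of $K^c$ is at most $4e^{-(r-2)^2/2}$. Hence $B=\one_K+\mathcal T\one_{K^c}$ vanishes outside $K$, takes values in $[1/2,3/2]$ on $K$, and satisfies $B\equiv1$. All of $K$ lies in class $1$ and satisfies (iii).

\emph{Mass near the corner.} Let $t_0=(-r,-r)$. For $u\in\Gamma_\ell$, consider the square $S_u=t_0+\kappa(u+[-1,1]^2)$. These squares are disjoint from $K$. Since $u_1$, $u_2$ and $u_1-2u_2$ are nonzero multiples of $32$, each square lies in a single class and satisfies (iii). This class is $1$ exactly when $\chi(u)=1$.

For $q\in\cP_\ell(\R^2)$, let $\tilde q(u)=q(t_0+\kappa u)$, and let $p(u)$ be the uniform average of $\tilde q$ over $u+[-1,1]^2$. Then $p=(I+N)\tilde q$, where the linear operator $N$ lowers the degree and has norm $e^{O(\ell)}$. So $q\mapsto p$ is a bijection, and $\tilde q=\sum_{j<\ell}(-N)^jp$ has norm at most $e^{O(\ell^2)}\|p\|$. Undoing the affine substitution costs a factor $(r/\kappa)^{O(\ell)}=e^{O(\ell^2)}$, and $|\E[q]|\le\ell^{O(\ell)}\|q\|$. Thus $|\E[q]|\le e^{O(\ell^2)}\|p\|$.

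Apply Lemma~\ref{lem:corner}(ii) to the functional $\Lambda(p)=\E[q]$, and spread each weight $\beta_u$ uniformly over $S_u$. Let $O_y\ge0$ be the density of the part of this measure that lies in class $y$. The squares have area $4\kappa^2$, and $\phi\ge e^{-O(\ell^2)}$ on them. Therefore
\[O_2+O_3-O_1\equiv1\qquad\text{and}\qquad\|O_y\|_\infty\le e^{O(\ell^2)}\;.\]

\emph{The distribution.} Choose $\delta=(1-2\eta)e^{-O(\ell^2)}$ so that $\delta\le1-2\eta$, $\delta\|O_y\|_\infty\le1$ and $\delta\|\mathcal TO_y\|_\infty\le1/4$. Define
\[\mu_y=B+\delta(O_y-\mathcal TO_y)\quad(y=2,3)\;,\qquad\lambda\mu_1=2B+\delta(O_1-\mathcal TO_2-\mathcal TO_3)\;.\]
The functions $\mu_2$, $\mu_3$ and $\lambda\mu_1$ take values in $[0,4]$, with $\mu_2\equiv\mu_3\equiv1$ and $\lambda\mu_1\equiv2-\delta$. Let $(t,y)$ have density proportional to $\mu_y(t)$. This gives (i) and (iii).

On class $1$ we have $\mu_2+\mu_3-\lambda\mu_1=-\delta O_1\le0$. On classes $2$ and $3$, only the correct label has mass. This gives (ii). Finally,
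\[\pr[y\ne1]=\frac{2}{2+(2-\delta)/\lambda}=\frac{\eta}{1-\delta(1-\eta)/2}\;,\]
which lies in $[\eta+\eta\delta/4,\,1/2]$.
\end{proof}

It remains to hide the plane in high dimension. We follow the standard argument of~\cite{FGRVX17,DKS17}.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $n=\lfloor1/\gamma\rfloor$ and $\ell=\lfloor c'\sqrt{\log(1/\eps)}\rfloor$. If $c'$ is a small constant and $\eps$ is small enough, then $\ell\ge16$ and $\eta\delta/4\ge2\eps$. By Hoeffding's inequality, there is a set $V\subset\{\pm n^{-1/2}\}^n$ of size $2^{\Omega(\sqrt n)}$ with $|\bv\cdot\bv'|\le n^{-1/4}$ for distinct $\bv,\bv'\in V$.

Under the reference distribution $P_0$, let $\bg=(\bg_1,\bg_2)\in\R^{2n}$ be standard Gaussian. Let $y$ be independent of $\bg$, with the marginal from Lemma~\ref{lem:plane}. For $\bv\in V$, let $P_\bv$ have density $1+\Delta_\bv=\varphi_y(\bv\cdot\bg_1,\bv\cdot\bg_2)$ relative to $P_0$.

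The learning instance $D_\bv$ is obtained by conditioning $P_\bv$ on $\|\bg\|_2^2\le8n$ and setting $\x=(\bg,1)/\|(\bg,1)\|_2$. The discarded event has probability $e^{-\Omega(n)}$, since $\varphi_y\le4$. By Lemma~\ref{lem:plane}, $D_\bv$ is $\eta$-Massart for a linear classifier with margin at least $\kappa/(9r\sqrt n)$. This exceeds $\gamma$, because $\ell=O(\sqrt{\log(1/\gamma)})$ and $\gamma$ is small.

The function $\varphi_y-1$ is bounded by $3$ and has no Hermite components of degree less than $\ell$. Under $P_0$, the projections of $\bg$ defined by $\bv$ and $\bv'$ are standard Gaussians in $\R^2$ with correlation $\bv\cdot\bv'$. Mehler's formula gives
\[\big|\E\nolimits_{P_0}[\Delta_\bv\Delta_{\bv'}]\big|\le9\,|\bv\cdot\bv'|^\ell\;.\]
Let $\tau=5n^{-\ell/8}$. Regard a query $\Psi$ as a function of $(\bg,y)$, and let $W$ be the set of $\bv\in V$ with $|\E_{P_0}[\Psi\Delta_\bv]|>\tau$. For suitable signs, Cauchy--Schwarz gives
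\[\tau^2|W|^2\le\E\nolimits_{P_0}\Big[\Big(\sum_{\bv\in W}\pm\Delta_\bv\Big)^2\Big]\le9|W|+9|W|^2n^{-\ell/4}\;.\]
Hence $|W|\le n^{\ell/4}$. For all other $\bv$, we have $|\E_{D_\bv}[\Psi]-\E_{P_0}[\Psi]|\le\tau+e^{-\Omega(n)}\le2\tau$.

Consider an algorithm that makes $T$ queries, each of tolerance at least $2\tau$. Fix its randomness and answer according to $P_0$. Treat the error indicator of its output $h$ as one more query. For all but $(T+1)n^{\ell/4}$ choices of $\bv$, all the answers are valid for $D_\bv$, and
\[\err_{D_\bv}(h)\ge\pr[y\ne1]-2\tau\ge\eta+2\eps-2\tau>\eta+\eps\;.\]
The last step uses $2\tau\le10n^{-2}<\gamma\le\eps$. Averaging over the randomness and over $\bv$, success probability $2/3$ requires $T+1\ge\frac23|V|n^{-\ell/4}=2^{\Omega(\sqrt n)}$. Since $2\tau\le\gamma^{c\sqrt{\log(1/\eps)}}$ for a small constant $c$, the theorem follows.
\end{proof}

\section{Conclusions and Open Problems}

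Under sparse LPN, polynomial-time learning to error $\eta+\eps$ with Massart noise does not extend from one halfspace to an intersection of two, or from two classes to three. Several questions remain. Our hardness exponent grows only as $\eps$ decreases, so we do not rule out a learner that runs in polynomial time for each fixed $\eps$. There is also a gap between the quasi-polynomial lower and upper bounds. Finally, our instances use noise inside the intersection in an essential way. The complexity of learning an intersection of two halfspaces without noise remains open.

\begin{thebibliography}{FGRVX17}\small

\bibitem[ABW10]{ABW10} B.~Applebaum, B.~Barak, and A.~Wigderson. Public-key cryptography from different assumptions. In \emph{STOC}, 2010.

\bibitem[Ale03]{Ale03} M.~Alekhnovich. More on average case vs approximation complexity. In \emph{FOCS}, 2003.

\bibitem[APS26]{APS26} J.~Alman, S.~Patel, and R.~A. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.

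\bibitem[BR92]{BR92} A.~Blum and R.~Rivest. Training a 3-node neural network is NP-complete. \emph{Neural Networks}, 1992.

\bibitem[BRS95]{BRS95} R.~Beigel, N.~Reingold, and D.~Spielman. PP is closed under intersection. \emph{J. Comput. Syst. Sci.}, 1995.

\bibitem[CKMY20]{CKMY20} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. In \emph{NeurIPS}, 2020.

\bibitem[CKST24]{CKST24} G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In \emph{NeurIPS}, 2024. arXiv:2501.09851.

\bibitem[Dan16]{Dan16} A.~Daniely. Complexity theoretic limitations on learning halfspaces. In \emph{STOC}, 2016.

\bibitem[DGT19]{DGT19} I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In \emph{NeurIPS}, 2019.

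\bibitem[DIJL23]{DIJL23} Q.~Dao, Y.~Ishai, A.~Jain, and H.~Lin. Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. In \emph{CRYPTO}, 2023.

\bibitem[DIM26]{DIM26} I.~Diakonikolas, G.~Iakovidis, and M.~Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

\bibitem[DK22]{DK22} I.~Diakonikolas and D.~M. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In \emph{COLT}, 2022.

\bibitem[DKKTZ22]{DKKTZ22} I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. In \emph{STOC}, 2022.

\bibitem[DKMR22]{DKMR22} I.~Diakonikolas, D.~M. Kane, P.~Manurangsi, and L.~Ren. Cryptographic hardness of learning halfspaces with Massart noise.  In \emph{NeurIPS}, 2022.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

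\bibitem[DMRT25a]{DMRT25a} I.~Diakonikolas, M.~Ma, L.~Ren, and C.~Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. In \emph{ICML}, 2025.

\bibitem[DMRT25b]{DMRT25b} I.~Diakonikolas, M.~Ma, L.~Ren, and C.~Tzamos. Learning intersections of two margin halfspaces under factorizable distributions. In \emph{COLT}, 2025.

\bibitem[DV21]{DV21} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.

\bibitem[DZ24]{DZ24} I.~Diakonikolas and N.~Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. In \emph{NeurIPS}, 2024. arXiv:2501.09691.

\bibitem[Fei02]{Fei02} U.~Feige. Relations between average case complexity and approximation complexity. In \emph{STOC}, 2002.

\bibitem[FGRVX17]{FGRVX17} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 2017.

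\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.

\bibitem[KS08]{KS08} A.~Klivans and R.~Servedio. Learning intersections of halfspaces with a margin. \emph{J. Comput. Syst. Sci.}, 2008.

\bibitem[KS09]{KS09} A.~Klivans and A.~Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{J. Comput. Syst. Sci.}, 2009.

\bibitem[KS11]{KhS11} S.~Khot and R.~Saket. On the hardness of learning intersections of two halfspaces. \emph{J. Comput. Syst. Sci.}, 2011.

\bibitem[MN06]{MN06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 2006.

\bibitem[MP69]{MP69} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem[NDRT13]{NDRT13} N.~Natarajan, I.~Dhillon, P.~Ravikumar, and A.~Tewari. Learning with noisy labels. In \emph{NeurIPS}, 2013.

\bibitem[New64]{New64} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 1964.

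\bibitem[NT22]{NT22} R.~Nasser and S.~Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In \emph{COLT}, 2022.

\bibitem[OS10]{OS10} R.~O'Donnell and R.~Servedio. New degree bounds for polynomial threshold functions. \emph{Combinatorica}, 2010.

\bibitem[PV26]{PV26} S.~Patel and S.~Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

\bibitem[She13]{She13} A.~Sherstov. The intersection of two halfspaces has high threshold degree. \emph{SIAM J. Comput.}, 2013.

\bibitem[Tie24]{Tie24} S.~Tiegel. Improved hardness results for learning intersections of halfspaces. In \emph{COLT}, 2024.

\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Organization}
Appendix~\ref{app:related} compares our results with earlier work. Appendix~\ref{app:upper} gives the upper bounds quoted in the introduction. Appendix~\ref{app:dichotomy} proves Corollary~\ref{cor:dichotomy}.

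\section{Related and Prior Work}\label{app:related}

\subsection{Additional Related Work}

The lower bounds of~\cite{DK22,NT22,DKMR22} for one Massart halfspace concern errors below $\eta$. So does the $d^{\Omega(\log(1/\eps))}$ SQ lower bound of~\cite{DKKTZ22} for error $\opt+\eps$ under Gaussian marginals. Like those works, we hide a rare region by making the labels look independent of the examples. In our instances, the apparent noise rate exceeds the true upper bound $\eta$. The algorithms of~\cite{DGT19,DZ24,CKST24} show that this is impossible for one halfspace. The use of duality to construct moment-matching instances is standard, and encoding random constraints as examples follows~\cite{Dan16,DV21}.

Without noise, Klivans and Servedio~\cite{KS08} learn intersections of two margin halfspaces in quasi-polynomial time. See~\cite{APS26,PV26} for recent algorithms without a margin or with more halfspaces. The hardness results of~\cite{BR92,KhS11} restrict the form of the hypothesis.

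\subsection{Comparison with \cite{DMRT25a,DMRT25b}}

The work~\cite{DMRT25a} proves super-polynomial SQ lower bounds for multiclass linear classification with RCN, already for three classes. Its hard noise matrices are not diagonally dominant, so they fall outside Definition~\ref{def:massart}. Our lower bounds hold for arbitrarily small constant noise rates, where RCN with a known matrix is tractable. For robust multiclass learning under Gaussian marginals, see~\cite{DIM26}.

The work~\cite{DMRT25b} uses the difficulty of sign-representing two halfspaces to prove a quasi-polynomial lower bound without noise. That bound applies to \emph{correlational} queries, and the same work bypasses it with general statistical queries on a broad family of distributions. Theorem~\ref{thm:sq} needs noise, but it applies to all SQ algorithms, because the examples of each label separately match the moments of the Gaussian.

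\section{Upper Bounds}\label{app:upper}

The results in this section combine known techniques. We include them to place the lower bounds in context.

\paragraph{Three classes with RCN}
Suppose that $\pr[y=j\mid\x]=H_{f(\x),j}$ for a known stochastic matrix $H$ with diagonal entries at least $1-\eta$. We use the unbiased loss correction of~\cite{NDRT13}. By diagonal dominance, the rows of $H^{-1}$ have $\ell_1$-norm at most $1/(1-2\eta)$, and $\E[(H^{-1})_{y,j}\mid\x]=\one\{j=f(\x)\}$. Consider the hinge loss
\[L(W;\x,j)=\max\Big\{0,\ 1+\max_{i\ne j}(\w_i-\w_j)\cdot\x/\gamma\Big\}\;.\]
Then $\sum_j(H^{-1})_{y,j}\nabla L(W;\x,j)$ is an unbiased subgradient of the convex function $\E[L(W;\x,f(\x))]$. This function vanishes at the target and bounds the disagreement with $f$ from above. Projected stochastic gradient descent therefore reaches expected error $\opt+\eps$ with $O(((1-2\eta)\gamma\eps)^{-2})$ samples.

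\paragraph{Massart noise}
We combine rational approximation of the sign function~\cite{New64,BRS95,KS08} with the algorithms of~\cite{DZ24} and~\cite{DGT19}.

\begin{proposition}
Fix $\eta<1/2$, and let $\gamma\le1/2$ and $\eps\le1/2-\eta$. Under $\eta$-Massart noise, error $\eta+\eps$ is attainable with probability $2/3$ in time $\poly(d,1/\eps)\,\gamma^{-O(\log(1/\gamma))}$ for intersections of two $\gamma$-margin halfspaces, and in time $\poly(d)\,\gamma^{-O(\log(1/\gamma)\log(1/\eps))}$ for three-class $\gamma$-margin linear classifiers.
\end{proposition}

\begin{proof}
In both cases, the target is a function $F$ of the signs of at most three linear forms $u_i(\x)\in[-2,2]$. For three classes, these forms are the differences of the scores. At each point, two forms with $|u_i|\ge\gamma$ determine the value of $F$. For an integer $e\ge1$, let
\[P(u)=\prod_{i=0}^{\lceil\log_2(2/\gamma)\rceil}\big(u+2^{1-i}\big)^{2e}\;,\qquad q_j(\x)=\sum_{b:F(b)=j}\ \prod_iP\big(b_iu_i(\x)\big)\;.\]
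For $u\in[\gamma,2]$, some $2^{1-i}$ lies in $[u/2,u]$, so $P(-u)\le9^{-e}P(u)$. The polynomials $q_j$ are nonnegative, have degree at most $K=O(e\log(1/\gamma))$, and satisfy
\[q_{f(\x)}(\x)\ge(1-2\cdot9^{-e})\sum_jq_j(\x)\;,\qquad\sum_jq_j(\x)\ge\gamma^{O(K)}\;.\]
They are linear functions, with norm $2^{O(K)}$, of the unit vector $\Phi(\x)=(\x^{\otimes i})_{0\le i\le K}/\sqrt{K+1}$. Inner products of these vectors are efficiently computable.

For two halfspaces, take $e=1$. Then $q_1-q_{-1}$ represents the target as a halfspace in $\Phi(\x)$ with margin $\gamma^{O(K)}$. Running the gradient method of~\cite{DZ24} with this kernel gives the first bound.

For three classes, take $e=O(\log(1/\eps))$ with $2\cdot9^{-e}\le\eps/8$. Let $\Pi$ be the set of distributions on $[3]$ whose entries are at most $\theta=1-\eta-\eps/2$. For $W$ of Frobenius norm at most $1$, write $s=W\Phi(\x)\in\R^3$, and consider the concave, $2$-Lipschitz objective
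\[\E\Big[s_y-\max_{\pi\in\Pi}\pi\cdot s\Big]\;.\]
At the normalized coefficients of $(q_1,q_2,q_3)$, its value is at least $\frac{3\eps}8\E[\|s\|_1]\ge2\zeta$, for some $\zeta=\eps\gamma^{O(K)}$. Stochastic gradient ascent finds $W$ with value at least $\zeta$.

Partition the unit ball of $\R^3$ into $N=O(\zeta^{-3})$ cells of diameter at most $\zeta/8$. On a cell whose label distribution lies in $\Pi$, the integrand has conditional mean at most $\zeta/4$. Cells of mass less than $\zeta/(8N)$ contribute at most $\zeta/4$ in total. Hence some cell of mass at least $\zeta/(8N)$ has a label of frequency above $\theta$.

By sampling, we find a cell of mass $\Omega(\zeta/N)$ and a label whose frequency there is at least $\theta-\eps/4$. We predict this label on the cell and repeat on the remaining region, until its mass is at most $\eps/4$. Conditioning on a region preserves the margin and the Massart condition. The total error is at most $\eta+\eps$. There are $\poly(1/\zeta)$ rounds, and each can be made to succeed with high probability in time $\poly(d,1/\zeta)$.
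\end{proof}

\section{Proof of Corollary~\ref{cor:dichotomy}}\label{app:dichotomy}

Suppose that $F(b)=\pm\prod_{i\in S}b_i$. If $S$ is empty, the target is constant. Otherwise it is the sign of $\pm(\bigotimes_{i\in S}\w_i)\cdot\x^{\otimes|S|}$, a halfspace with margin $\gamma^{|S|}$ in dimension $d^{|S|}$. The algorithm of~\cite{DZ24} learns it to error $\eta+\eps$ in polynomial time.

Now suppose that $F$ is not of this form. Viewed as a function over $\mathbb F_2$, it is not affine, so one of its second differences is nonzero. That is, there are two coordinates and an assignment to the others for which the four values of $F$ have product $-1$. Up to negating its inputs and its output, this restriction is the conjunction of two bits.

In the instances constructed for Theorem~\ref{thm:main}, the last coordinate of $\x$ is at least $\gamma$. Both constant functions are therefore $\gamma$-margin halfspaces, and we can use them to fix the other inputs of $F$. Negating a halfspace preserves its margin, and negating both the target and the labels preserves the Massart condition. A polynomial-time learner for $F$ would thus solve the instances of Theorem~\ref{thm:main} for two halfspaces, contradicting Assumption~\ref{ass:lpn}. \qed

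\end{document}
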